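# Dimension dependence of multi-scale optimization algorithms on well-conditioned quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how the cost of multi-scale optimization (**MSO**) algorithms grows with the dimension $N$. The objective is a concave quadratic with bounded condition number and a uniformly random maximizer. Let $F$ be the Frobenius norm of the off-diagonal part of its normalized Hessian, and let $m$ be the number of coupled variables. We consider the cyclic trisection tree and all algorithms that expand only leaves that are best at their depth. If $F$ is bounded away from zero, then with high probability each of them needs $\exp(\Omega(F\sqrt N))$ evaluations to reach an inverse-polynomial regret. Simultaneous optimistic optimization attains this exponent, up to a constant factor, whenever $F^2=\Omega(\min\{m,\log N\})$, and it is polynomial in $N$ when $F=0$. A single pair of variables with a fixed coupling therefore raises the cost from polynomial to $\exp(\Theta(\sqrt N))$. For the dividing rectangles algorithm with its own splitting rule, we prove a polynomial bound on separable quadratics when its $\epsilon$-test is switched off. We also prove an $\exp(\Omega(\sqrt{mN}))$ lower bound for it when $m\le N/2$ variables are coupled in identical pairs.

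**Keywords** Global optimization · Black-box functions · Multi-scale · Space-partitioning · Separability · Curse of dimensionality

## 1 Introduction

Many black-box optimizers divide the search space into cells, evaluate the objective once in each cell, and refine the cells that look promising. Their performance is known to deteriorate as the number of variables grows (see, e.g., [1,8]). On general Lipschitz functions this is unavoidable, since a narrow peak can hide anywhere. That explanation does not apply to a function with one round peak.

Consider the problem

$$\text{maximize } f(x)=f^*-(x-x^*)^{T}A(x-x^*)\quad\text{subject to } x\in\mathcal X=[0,1]^N, \tag{1}$$

where $I\preceq A\preceq\kappa I$ and $x^*$ is uniform on $\mathcal X$. The *regret* of a point $x$ is $f^*-f(x)$. We write $n(\epsilon)$ for the number of cells that an algorithm has expanded when it first evaluates a point of regret at most $\epsilon\in(0,1)$.

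Al-Dujaili, Suresh and Sundararajan [1] placed Dividing Rectangles (**DIRECT**) [9], Deterministic and Simultaneous Optimistic Optimization (**DOO**, **SOO**) [10] and related methods in one framework, called **MSO**. They observed that on functions such as (1) the regret can decay geometrically in every dimension, whereas the rate of a uniform grid worsens with $N$ [1, Remark 6]. **SequOOL** [3] nearly attains the geometric rate without knowing the smoothness. In [1,3], however, the rate involves a constant that counts near-optimal cells, and this constant is at least $2^N$ even for $A=I$ (Remark 1). Better dependence on the dimension has been obtained by learning a partition, for functions of a few linear forms [12].

Three other lines of work are close to ours. The *cluster problem* [6,13] concerns the number of boxes that branch-and-bound must visit to certify a nondegenerate optimum; here no certificate is required. Anikin *et al.* [2] studied a method that keeps one box and never backtracks. They showed that its halving version converges on a quadratic from every initial box only if the Hessian is diagonal. The misleading step behind their result also starts our lower bounds, and we measure the cost of recovering from it. Finally, Dey *et al.* [5] and Borst *et al.* [4] bounded branch-and-bound trees of random integer programs by counting the solutions of a random knapsack. With $N$ items and capacity $G$ there are $\exp(\Theta(\sqrt{NG}))$ of them [4]. We borrow this counting idea in both directions.

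In this paper, we ask *which property of $A$ decides how $n(\epsilon)$ grows with $N$*. To the best of our knowledge, this has not been studied. Put

$$B=A-\operatorname{diag}(A),\qquad F=\|B\|_F,\qquad m=\text{the number of nonzero rows of }B. \tag{2}$$

Take the cyclic trisection tree and $\epsilon=N^{-K}$, with $K$ a large constant. If $m>0$ and $F^2=\Omega(\min\{m,\log N\})$, we show that with high probability

$$\log n(\epsilon)=\Theta\big(F\sqrt N\big). \tag{3}$$

The upper bound is attained by **SOO** (Theorem 2). The lower bound holds for every algorithm that expands only leaves that are best at their depth, even if it chooses the depths with full knowledge of $f$ (Theorem 1). Theorems 3 and 4 treat **DIRECT**, whose tree depends on $f$.

The mechanism is as follows. Coupling lets a wrong cell beat the cell containing $x^*$ by a margin of order $F^2$, in units of the squared side length. In about $F\sqrt N$ further coordinates, $x^*$ is so close to a cut that this margin pays for choosing either side. All the resulting cells must be expanded before the right one.

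The rest of the paper is arranged as follows. Sect. 2 fixes the notation, and Sect. 3 describes the algorithms. Sect. 4 develops the counting arguments and applies them. Sect. 5 gives examples and the limits of the results, and Sect. 6 concludes.

## 2 Some preliminaries

We write $q_A(x)=x^TAx$ and $[t]=\{1,\dots,t\}$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For $E\subseteq[N]$, the vector $z_E$ agrees with $z$ on $E$ and vanishes elsewhere. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. Note that $\|B\|\le\kappa$.

The *cyclic tree* has root $\mathcal X$. A node of depth $h=\ell N+j$, with $0\le j<N$, is expanded by trisecting its cell along coordinate $j+1$. This is the default partition of optimistic optimization (see, e.g., [12]). The *value* $f(v)$ of a node is the value at its centre, so an expansion costs two evaluations. A node is *optimal* if its cell contains $x^*$. Almost surely there is exactly one optimal node $v_h$ at each depth $h$. Its centre has regret at most $\epsilon$ when $h$ equals

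$$H=N\lceil\log_9(\kappa N/\epsilon)\rceil. \tag{4}$$

Let $v_h$ have centre $\bar x$ and sides $\sigma_i\in\{3^{-\ell-1},3^{-\ell}\}$. The vector $\xi$ with $\xi_i=(x_i^*-\bar x_i)/\sigma_i$ is uniform on $U=[-\frac12,\frac12]^N$. Put $\Sigma=3^{\ell+1}\operatorname{diag}(\sigma_i)$ and $\tilde A=\Sigma A\Sigma$. This matrix does not depend on $\ell$, and

$$I\preceq\tilde A\preceq9\kappa I,\qquad |A_{ik}|\le|\tilde A_{ik}|\le9|A_{ik}|. \tag{5}$$

The point $x$ with coordinates $\bar x_i+\sigma_iz_i$ satisfies

$$f^*-f(x)=9^{-\ell-1}q_{\tilde A}(\xi-z). \tag{6}$$

Besides textbook inequalities, we use the Hanson–Wright inequality [11, Theorem 1.1]. There is an absolute constant $c_*>0$ such that, for $\xi$ uniform on $U$, every matrix $M\neq0$ and every $t>0$,

$$\Pr\Big(\big|\xi^TM\xi-\tfrac1{12}\operatorname{tr}M\big|>t\Big)\le2\exp\Big(-c_*\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\Big\}\Big). \tag{7}$$

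## 3 Depth-greedy MSO algorithms

### 3.1 A generic procedure

In each iteration, an **MSO** algorithm selects some leaves of its current tree, expands them, and evaluates their children.

**Definition 1** An **MSO** algorithm on the cyclic tree is **depth-greedy** if every selected leaf has the greatest value among the leaves of its depth at the start of the iteration.

The choice of depths is unrestricted. It may be random, and it may depend on $A$, $x^*$ and $\epsilon$.

### 3.2 Algorithms in the literature

*3.2.1 Optimistic optimization.* **DOO** maximizes the value plus a bonus that depends only on the depth, so it is depth-greedy for every bonus. **SequOOL** expands a prescribed number of the best leaves at each depth. It is depth-greedy once these expansions are listed in decreasing order of value.

**SOO** works in *sweeps*. A sweep visits the depths $0,1,\dots$, up to the smaller of a parameter $h_{max}$ and the depth of the tree when the sweep began. At each depth it expands a best leaf, if there is one, unless a node of greater value has already been expanded in that sweep. It is depth-greedy, and its $k$th sweep expands at most $k$ nodes.

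*3.2.2 Dividing rectangles.* **DIRECT** selects a leaf if, for some $\hat L>0$, it maximizes the value plus $\hat L$ times the half-diagonal, and this sum is at least $f_{max}+\epsilon_D|f_{max}|$. Here $f_{max}$ is the best value so far and $\epsilon_D\ge0$ is a parameter. On the cyclic tree this rule is depth-greedy.

The original algorithm [9] splits differently. It evaluates the two points at one third of a side's length from the centre, along every longest side. The *gain* of such a coordinate is the better of these two values minus the value at the centre. The longest sides are trisected in decreasing order of gain, each cut being applied to the middle piece of the previous one.

We define the depth of a cell of **DIRECT** as the number of trisections that produced it. The half-diagonal is a strictly decreasing function of the depth. Hence:

**(P)** When **DIRECT** selects a leaf, no leaf of the same or a smaller depth has a greater value.

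Every infinite path of its tree contains a node of each depth $\ell N$, which is a cube of side $3^{-\ell}$. The *optimal cubes* $v_{\ell N}$ are thus common to both trees.

## 4 Complexity analysis of MSO algorithms

### 4.1 Theoretical framework

#### 4.1.1 From the regret to blocking nodes

A small regret requires the expansion of deep optimal nodes. Let $d_\ell$ be the distance from $x^*$ to the set formed by the boundary and the centre of $v_{\ell N}$.

**Lemma 1** *In either tree, every point evaluated before the expansion of $v_{\ell N}$ is at distance at least $d_\ell$ from $x^*$. Moreover, $\Pr(d_\ell\le t)\le4N3^\ell t$.*

*Proof* Such a point in the interior of $v_{\ell N}$ is the centre of the root or comes from expanding a proper ancestor. It is then the centre of a grid cube of side $3^{-\ell}$, hence the centre of $v_{\ell N}$. The point $x^*$ is within $t$ of the boundary with probability at most $2N3^\ell t$. It is within $t$ of the centre with probability at most $2\cdot3^\ell t$. □

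A node that beats $v_h$ can delay it only if the algorithm has created that node. The next definition singles out nodes whose creation cannot be avoided.

**Definition 2** A non-optimal node $w$ is **blocking** if every non-optimal node on the path from the root to $w$, including $w$, has a strictly greater value than the optimal node of its depth.

**Lemma 2** *If a depth-greedy algorithm expands $v_h$, then it has expanded every blocking node of depth $h$ in an earlier iteration.*

*Proof* We use induction on $h$. The parent of a blocking node $w$ is either $v_{h-1}$ or blocking, so it is expanded no later than $v_{h-1}$. Thus $w$ is in the tree when $v_h$ is selected. Since $f(w)>f(v_h)$, it is no longer a leaf. □

#### 4.1.2 Bounding the number of better nodes

We first bound the margin by which any grid point can beat the centre of the optimal cell.

**Lemma 3** *Let $I\preceq A\preceq\kappa I$, let $\xi$ be uniform on $U$, and put $\Gamma_A=q_A(\xi)-\min_{z\in\mathbb Z^N}q_A(\xi-z)$. Then $\Gamma_A\le\kappa m/4$, and for all $s>0$,*

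$$\Pr\big(\Gamma_A>C(F^2+s)\big)\le4e^{-s}.$$

*Proof* Uncoupled coordinates contribute nothing to $\Gamma_A$, and the others contribute at most $\kappa m/4$ to $q_A(\xi)$. This proves the first claim, and we may assume $F>0$.

Let $w=\xi-z$ for the minimizing $z$. The map $\xi\mapsto w$ is a piecewise translation between two fundamental domains of $\mathbb Z^N$. So $w$ is uniform on the Voronoi cell $\mathcal V$ of $q_A$, which has volume one. Since $|w_i|\ge|\xi_i|$ for every $i$, the diagonal terms can be dropped:

$$\Gamma_A\le\xi^TB\xi-w^TBw. \tag{8}$$

Let $D=\operatorname{diag}(A)$ and $P=A^{-1}D=I-A^{-1}B$. Comparing $q_A(w)$ with $q_A(w\pm\mathbf e_i)$ gives $|(Aw)_i|\le A_{ii}/2$. Thus $\mathcal V\subseteq PU$.

The eigenvalues $\lambda_i$ of $D^{-1/2}BD^{-1/2}$ satisfy $\sum\lambda_i=0$, $\sum\lambda_i^2\le F^2$ and $1+\lambda_i\ge1/\kappa$. Therefore

$$\log\operatorname{vol}(PU)=\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\sum_i\frac{\lambda_i^2}{1+\lambda_i}\le\kappa F^2. \tag{9}$$

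We have $\|P\|\le\kappa$ and $\|P-I\|_F\le F$. The matrix $M=P^TBP$ thus has $\|M\|\le\kappa^3$ and $\|M\|_F\le\kappa^2F$. As $\operatorname{tr}B=0$,

$$|\operatorname{tr}M|=|\operatorname{tr}B(PP^T-I)|\le(\kappa+1)F^2.$$

Let $t\ge(\kappa+1)F^2$. By (7), each of $|\xi^TB\xi|$ and $|\xi^TM\xi|$ exceeds $t$ with probability at most $2e^{-ct}$. The inclusion $\mathcal V\subseteq PU$ and (9) give

$$\Pr(|w^TBw|>t)\le e^{\kappa F^2}\Pr(|\xi^TM\xi|>t).$$

By (8), $\Pr(\Gamma_A>2t)\le4e^{\kappa F^2-ct}$, and the lemma follows. □

Let $R_h$ be the number of nodes of depth $h$ in the full cyclic tree whose value is at least $f(v_h)$.

**Lemma 4** *For every $h$ and $s>0$, with probability at least $1-5e^{-s}$,*

$$R_h\le\exp\Big(s+C\sqrt{N\min\{m,F^2+s\}}\Big).$$

*If $m=0$, then $R_h=1$ almost surely.*

*Proof* By (6), each counted node gives a distinct $z\in\mathbb Z^N$ with $q_{\tilde A}(\xi-z)\le q_{\tilde A}(\xi)$. Put $A'=2\tilde A-I$, so that $I\preceq A'\preceq18\kappa I$. Since $|x|^2=2q_{\tilde A}(x)-q_{A'}(x)$, such a $z$ satisfies

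$$|\xi-z|^2-|\xi|^2\le q_{A'}(\xi)-q_{A'}(\xi-z)\le\Gamma_{A'}.$$

If $m=0$, then $\Gamma_{A'}=0$, which forces $z=0$ almost surely. Otherwise let $g=\min\{m,F^2+s\}$. By (5) and Lemma 3, $\Gamma_{A'}\le Cg$ with probability at least $1-4e^{-s}$.

We now count as in [4]. For $\beta=\sqrt{N/g}\ge1$,

$$\mathbb E\sum_{k\in\mathbb Z}e^{-\beta(k^2-2k\xi_1)}=1+2\sum_{k\ge1}e^{-\beta k^2}\frac{\sinh\beta k}{\beta k}\le1+\frac2\beta.$$

The expected number of $z$ with $|\xi-z|^2-|\xi|^2\le Cg$ is therefore at most

$$e^{C\beta g}(1+2/\beta)^N\le\exp\big((C+2)\sqrt{Ng}\big).$$

Markov's inequality completes the proof. □

#### 4.1.3 Finding many blocking nodes

We need an elementary small-ball estimate.

**Lemma 5** *Let $a_k$ be independent and uniform on $\{-1,0,1\}$, and let $\sum_k\alpha_k^2\le1$. Then $\Pr(\max_t|\sum_{k\le t}\alpha_ka_k|\le1/20)$ is at least a positive absolute constant.*

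*Proof* Let $\tau=1/40$. Cut the indices greedily into consecutive groups. Each group is a longest run with $\sum\alpha_k^2\le\tau^2$, or a single index if no such run exists. Two adjacent groups together have $\sum\alpha_k^2>\tau^2$, so there are at most $2\tau^{-2}+1$ groups.

The partial sums within a group stay in $[-\tau,\tau]$ with probability at least $1/3$. For a single index take $a_k=0$, and otherwise use Kolmogorov's inequality. By symmetry, given the earlier groups, with probability at least $1/6$ this happens and the group's total has a nonpositive product with the preceding total. If this occurs in every group, all partial sums lie in $[-2\tau,2\tau]$. □

We now study $N$ consecutive depths below an optimal node, in rescaled form. Let $y$ be uniform on $\mathcal Y=[-\frac32,\frac32]^N$. Write $y=a+u$, where $a\in\{-1,0,1\}^N$ and $u\in U$ are independent and uniform.

A node of depth $t\le N$ is a vector $b\in\{-1,0,1\}^N$ supported on $[t]$. Its parent is $b_{[t-1]}$, and the optimal node of depth $t$ is $a_{[t]}$. An assignment of values $l$ to the nodes is *$y$-admissible* if

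$$|l(b)+q_A(y-b)|\le N^{-2}\quad\text{for every node }b.$$

**Lemma 6** *Let $I\preceq A\preceq\kappa I$ and $\gamma>0$, and let $r_i$ be the norm of row $i$ of $B$. Let $J_1=[N_1]$ with $1\le N_1\le2N/3$, and suppose that*

$$\rho:=\Big(\sum_{i\in J_1}r_i^2\Big)^{1/2}\ge\max\{\gamma,F/13\}.$$

*There are $p_0>0$ and $N_0$, depending only on $\kappa$ and $\gamma$, such that for $N\ge N_0$ some set $\mathcal G\subseteq\mathcal Y$ of probability at least $p_0$ has the following property. For every $y\in\mathcal G$, every $y$-admissible assignment has at least $\exp(c\rho\sqrt N)$ blocking nodes of depth $N$.*

*Proof* Put $J_2=[N]\setminus J_1$ and $\xi^t=y-a_{[t]}=u+a_{(t,N]}$. For $z\in\{0,1\}^N$ supported on $[t]$, the advantage of $a_{[t]}+z$ over the optimal node is

$$\Phi_t(z):=q_A(\xi^t)-q_A(\xi^t-z)=2z^TB\xi^t-\sum_iA_{ii}z_i(1-2u_i)-z^TBz. \tag{10}$$

We construct a random $z$ that earns a margin on $J_1$ and spends part of it on $J_2$.

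*Step 1: the construction.* Let $p\le1/2$ and $\eta\le1/(2\kappa)$ be positive constants, fixed in Step 3. Put

$$\theta_i=\eta r_i\quad(i\in J_1),\qquad\theta_i=\eta^2\rho/\sqrt N\quad(i\in J_2).$$

All $\theta_i$ are at most $1/2$. Let $S$ contain each index independently with probability $p$. Let $\chi_i$ be the indicator that $i\in S$ and $\frac12-\theta_i\le y_i<\frac12$. The $\chi_i$ are independent, with means $p\theta_i/3$.

For $i\in J_2$, let $G_i$ be the event that an independent fair coin shows heads. For $i\in J_1$, let

$$G_i=\Big\{\sum_{k\notin S}B_{ik}\xi^t_k\ge r_i/20\ \text{ for all }0\le t\le N\Big\}.$$

Set $z_i=\chi_i\mathbf 1_{G_i}$. If $z_i=1$ then $a_i=0$, so $a+z_E$ is a node for every $E\subseteq[N]$. Since $B_{ii}=0$, the event $G_i$ is independent of $\chi_i$.

We claim that $\Pr(G_i)\ge c_0$ for an absolute constant $c_0>0$. Let $i\in J_1$ with $r_i>0$. The variable $V=\sum_{k\notin S}B_{ik}u_k$ is symmetric, with $\mathbb EV^2\ge r_i^2/24$ and $\mathbb EV^4\le r_i^4/48$. The Paley–Zygmund inequality gives $\Pr(V\ge r_i/10)\ge3/128$. Given $S$ and $u$, apply Lemma 5 in reverse order of the indices. With probability bounded below, all the sums $\sum_{k>t,\,k\notin S}B_{ik}a_k$ have modulus at most $r_i/20$. This proves the claim.

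*Step 2: a bound for all partitions into intervals.* Let $\mathcal F$ be generated by $S$, the coins and $(y_k)_{k\notin S}$. Given $\mathcal F$, the $z_i$ are independent Bernoulli variables with means $\mu_i\le\mathbf 1_S(i)\theta_i/3$. Define

$$M_i=\max_{E\text{ an interval}}\Big|\sum_{k\in E}B_{ik}(z_k-\mu_k)\Big|,\qquad
L_i=\begin{cases}\max_t\big|\sum_{k\in S}B_{ik}\xi_k^t\big|,&i\in J_1,\\ \max_t|(B\xi^t)_i|,&i\in J_2,\end{cases}$$

and

$$X=\frac1{10}\sum_{i\in J_1}r_iz_i,\qquad Y=\sum_{i=1}^N\Big(2z_iL_i+2\kappa\theta_iz_i+\kappa\mu_i^2+(z_i+\mu_i)M_i\Big).$$

Let $\mathcal E$ be any partition of $[t]$ into intervals, where $t\ge N_1$. We claim that

$$\sum_{E\in\mathcal E}\Phi_{\max E}(z_E)\ge X-Y. \tag{11}$$

By the definition of $G_i$, the first terms of (10) sum to at least $X-2\sum z_iL_i$. The second terms remove at most $2\kappa\sum\theta_iz_i$. For the third terms, let $B_{\mathcal E}$ keep those entries of $B$ whose two indices lie in the same interval of $\mathcal E$. Then $\|B_{\mathcal E}\|\le\kappa$, and

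$$\sum_Ez_E^TBz_E=\mu^TB_{\mathcal E}\mu+(z+\mu)^TB_{\mathcal E}(z-\mu)\le\kappa|\mu|^2+\sum_i(z_i+\mu_i)M_i.$$

This proves (11).

*Step 3: the margin is positive with constant probability.* For a fixed vector $\alpha$, Doob's $L^2$ inequality gives

$$\mathbb E\max_t|\alpha^T\xi^t|\le\big(1/\sqrt{12}+2\sqrt{2/3}\big)|\alpha|\le2|\alpha|.$$

So $\mathbb EL_i\le2\sqrt p\,r_i$ on $J_1$ and $\mathbb EL_i\le2r_i$ on $J_2$. Also $z_i\le\chi_i$, and $\chi_i$ is independent of $L_i$.

Given $\mathcal F$, the variable $M_i$ is independent of $z_i$. Doob's inequality gives $\mathbb E[M_i\mid\mathcal F]\le2(\sum_{k\in S}B_{ik}^2)^{1/2}$, a bound that does not depend on whether $i\in S$. Hence $\mathbb E[(z_i+\mu_i)M_i]\le\frac43p^{3/2}\theta_ir_i$.

Using $\sum_ir_i\le\sqrt NF\le13\rho\sqrt N$, we obtain

$$\begin{aligned}\mathbb EY&\le\tfrac83p^{3/2}\sum_{J_1}\theta_ir_i+\tfrac83p\sum_{J_2}\theta_ir_i+\kappa p\sum_i\theta_i^2\\&\le p\eta\rho^2\big(3\sqrt p+(35+2\kappa)\eta\big).\end{aligned}$$

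On the other hand, $\mathbb EX\ge c_0p\eta\rho^2/30$. Fix $p$ and $\eta$, depending only on $\kappa$, so that $\mathbb EY\le\mathbb EX/4$.

Let $\Omega=\{X-Y>\mathbb EX/4\}$. Then

$$\mathbb E[X\mathbf 1_\Omega]\ge\mathbb E[X-Y-\mathbb EX/4]\ge\mathbb EX/2.$$

Moreover, $\mathbb EX^2\le\mathbb E(\sum_{J_1}r_i\chi_i)^2\le\rho^4+\rho^3$. By the Cauchy–Schwarz inequality, $\Pr(\Omega)\ge2p_0$ for some $p_0=p_0(\kappa,\gamma)>0$. We take $N_0$ so large that $\mathbb EX/4\ge2/N$.

*Step 4: extracting a blocking node.* The path to $a+z$ need not be ahead at every depth. We restart it whenever it is not, as with the ladder epochs of a random walk [7, Chap. XII].

Assume $\Omega$ and fix a $y$-admissible $l$. Let $s_0=0$. Given $s_k$, let $s_{k+1}$ be the first $t\in(s_k,N]$, if any, with

$$l\big(a_{[t]}+z_{(s_k,t]}\big)\le l\big(a_{[t]}\big).$$

Each completed interval $E=(s_k,s_{k+1}]$ has $\Phi_{\max E}(z_E)\le2N^{-2}$. If some $s_k$ were at least $N_1$, then (11) would give $X-Y\le2/N$, contrary to $\Omega$.

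The last restart $s$ is therefore less than $N_1$. The path to $a+z_{(s,N]}$ is optimal up to depth $s$, and strictly better than the optimal path at every later depth. So its endpoint is blocking, and it agrees with $a+z$ on $J_2$.

*Step 5: counting.* For given $(S,y)$, let $\mathcal Z$ be the set of vectors $z_{J_2}$ produced by coin outcomes for which $\Omega$ holds. By Step 4, every $y$-admissible assignment has at least $|\mathcal Z|$ blocking nodes of depth $N$.

Given $(S,y)$, the support of $z_{J_2}$ is a uniformly random subset of $\mathcal C=\{i\in J_2:\chi_i=1\}$. The size of $\mathcal C$ is binomial, with mean $2\nu\ge p\eta^2\rho\sqrt N/9$. Chernoff's bound gives $\Pr(|\mathcal C|<\nu)\le e^{-\nu/4}$. If $|\mathcal C|\ge\nu$ and $|\mathcal Z|\le2^{\nu/2}$, the conditional probability of $\Omega$ is at most $2^{-\nu/2}$. Thus

$$\Pr(|\mathcal Z|>2^{\nu/2})\ge2p_0-e^{-\nu/4}-2^{-\nu/2}\ge p_0$$

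once $N_0$ is large. Let $\mathcal G$ be the set of $y$ such that $|\mathcal Z|>2^{\nu/2}$ for some $S$. □

#### 4.1.4 A lower bound theorem

**Theorem 1 (Depth-greedy algorithms)** *Let $\gamma>0$. There are $c=c(\kappa)>0$ and constants $N_0,K_0$, depending only on $\kappa$ and $\gamma$, such that the following holds whenever $N\ge N_0$, $I\preceq A\preceq\kappa I$ and $F\ge\gamma$.*

*(a) Let $\delta\in(0,1)$ and $\epsilon\le N^{-K_0\log(2/\delta)}$. With probability at least $1-\delta$, every depth-greedy algorithm for (1) has*

$$n(\epsilon)\ge\exp\big(cF\sqrt N\big).$$

*(b) Let $g$ be continuous on $[-1,1]^N$, with its unique maximum at $0$ and $g(x)=g(0)-q_A(x)+o(|x|^2)$. For almost every $x^*$, every depth-greedy algorithm for $f(x)=g(x-x^*)$ has*

$$\liminf_{\epsilon\to0}\frac{n(\epsilon)}{\log(1/\epsilon)}\ge\exp\big(cF\sqrt N\big).$$

*Proof* (a) Either the first $\lfloor N/2\rfloor$ rows of $B$ or the remaining rows carry at least half of $F^2$. Put $j=0$ in the first case and $j=\lfloor N/2\rfloor$ in the second. *Window $\ell$* consists of $v_{\ell N+j}$ and its descendants in the next $N$ depths.

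Renumber the coordinates in the order in which a window splits them. The chosen half then becomes an initial segment $J_1$. With $\xi$ as in Sect. 2, put $y^{(\ell)}=3\xi$. By (6), the nodes $b$ of the window satisfy

$$9^{\ell+2}\big(f(b)-f^*\big)=-q_{\tilde A}\big(y^{(\ell)}-b\big). \tag{12}$$

By (5), the matrix $\tilde A$ has $\rho\ge F/\sqrt2$, and its off-diagonal norm is at most $9F\le13\rho$. So Lemma 6 applies to $\tilde A$, with $9\kappa$ and $\gamma/2$, and provides a set $\mathcal G$.

Let $k_0$ be the least integer with $3^{1-k_0}\le1/(90\kappa N^3)$. Cut $\mathcal Y$ into open cubes of side $3^{1-k_0}$, and let $\mathcal G^+$ be the union of those that meet $\mathcal G$. Two points $y,y'$ of the same cube have the same $a$, and for every node $b$,

$$|q_{\tilde A}(y-b)-q_{\tilde A}(y'-b)|\le45\kappa N3^{1-k_0}\le\tfrac12N^{-2}. \tag{13}$$

Call window $\ell$ *hard* if $y^{(\ell)}\in\mathcal G^+$. By (12), (13) and Lemma 6, a hard window has at least $\exp(cF\sqrt N)$ blocking nodes at its last depth.

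A window is hard with probability at least $p_0$. This event depends only on the ternary digits of $x^*$ in positions $\ell+1,\dots,\ell+k_0+1$. The events for $\ell=0,\,k_0+1,\,2(k_0+1),\dots$ are therefore independent.

Take the first $W=\lceil p_0^{-1}\log(2/\delta)\rceil$ of these windows. They all end by depth $\bar\ell N$, where $\bar\ell=W(k_0+1)$. One of them is hard with probability at least $1-\delta/2$. Since $k_0=O(\log N)$, a large enough $K_0$ ensures that $4N3^{\bar\ell}\sqrt\epsilon\le\delta/2$. By Lemma 1 and $A\succeq I$, with probability at least $1-\delta/2$ a regret of $\epsilon$ requires the expansion of $v_{\bar\ell N}$. Lemma 2 now gives (a).

(b) The remainder of $g$ changes (12) by at most $\frac12N^{-2}$ for all large $\ell$. Together with (13), this leaves the values admissible in every sufficiently deep hard window. By the strong law of large numbers, almost surely a limiting fraction at least $p_0$ of the independent windows is hard. Different windows supply blocking nodes of different depths.

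By Lemma 1 and the Borel–Cantelli lemma, almost surely $d_\ell>3^{-\ell}\ell^{-2}$ for all large $\ell$. Also $g(0)-g(x)\ge c_g|x|^2$ for some $c_g>0$. So for small $\epsilon$ the algorithm must expand $v_{\ell N}$ with $\ell=\lfloor\frac13\log(1/\epsilon)\rfloor$. By Lemma 2, the lower limit is at least $\frac{p_0}{3(k_0+1)}\exp(cF\sqrt N)$. Halving $c$ and enlarging $N_0$ absorbs the first factor. □

### 4.2 Analysis of particular algorithms

#### 4.2.1 Analysis of SOO

We follow the sweep-counting argument of [10] and [1, Corollary 1], with $R_h$ in place of the number of near-optimal nodes.

**Theorem 2 (Cost of SOO)** *Let $H$ be as in (4), let $H\le h_{max}\le\infty$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, **SOO** on (1) has*

$$n(\epsilon)\le25H^6\delta^{-2}\exp\Big(C\sqrt{N\min\{m,\;F^2+\log(5H/\delta)\}}\Big).$$

*If $A$ is diagonal, then $n(\epsilon)\le H^4$ almost surely.*

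*Proof* Suppose that $v_h$, with $h<H$, is a leaf when a sweep begins. The sweep either expands a best leaf of depth $h$ or has already expanded a better node of smaller depth. In both cases it expands a node of depth at most $h$ and of value at least $f(v_h)$.

The centre of such a node is also a centre at depth $h$. So there are at most $(h+1)R_h$ such nodes. Hence $v_H$ is evaluated within $\sum_{h<H}(h+1)R_h\le H^2\max_{h<H}R_h$ sweeps. The first $k$ sweeps make at most $k^2$ expansions, so

$$n(\epsilon)\le H^4\max_{h<H}R_h^2.$$

Apply Lemma 4 with $s=\log(5H/\delta)$ and take a union bound over $h<H$. □

**Corollary 1 (The exponent)** *Fix $\kappa$, $\gamma>0$, $\delta\in(0,\frac12)$ and $K\ge K_0\log(2/\delta)$, and let $\epsilon=N^{-K}$. Suppose that $m>0$, that $F^2\ge\gamma^2\min\{m,\log N\}$, and that $N$ is large. With probability at least $1-2\delta$, both **SOO** with $h_{max}\ge H$ and the best depth-greedy algorithm have*

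$$\log n(\epsilon)=\Theta\big(F\sqrt N\big).$$

*The implied constants depend only on $\kappa,\gamma,\delta$ and $K$.*

*Proof* We have $F\ge\gamma$, so Theorem 1(a) applies. In Theorem 2, $\log(5H/\delta)=O(\log N)$. The minimum there is thus at most $F^2+O(\min\{m,\log N\})=O(F^2)$, and the prefactor is polynomial in $N$. □

*Remark 1* Counting near-optimal cells as in [1,3] cannot give Theorem 2. Let $A=I$ and let $\ell$ be large. Consider the $2^N$ cubes of side $3^{-\ell}$ around the grid vertex nearest to $x^*$. Their centres have regret at most $N9^{-\ell}$, and their common vertex has regret at most $N9^{-\ell}/4$. All of them are near-optimal in the sense of either paper, although $R_{\ell N}=1$.

#### 4.2.2 Analysis of DIRECT

In this section **DIRECT** uses its own splitting rule. Almost surely, distinct centres have distinct values and distinct coordinates have distinct gains. We assume both.

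**Theorem 3 (DIRECT without coupling)** *If $A$ in (1) is diagonal and $\epsilon_D=0$, then almost surely $n(\epsilon)\le H^2$. Hence at most $2NH^2+1$ evaluations are needed.*

*Proof* We show by induction that the optimal leaf is the best leaf at the start of every iteration. Suppose that this has held so far. In each past iteration the optimal leaf was selected, by taking $\hat L$ small. By (P), no deeper leaf was selected.

Let $v_{\ell N}$ be the last optimal cube expanded. Let $k$ be the number of iterations since then, including the one that expanded it. No node of depth at least $\ell N$ was expanded before these $k$ iterations, and no node of depth at least $(\ell+1)N$ has been expanded at all. So every leaf centre is obtained from the centre of a grid cube of side $3^{-\ell}$ by at most $k$ moves of length $3^{-\ell-1}$, in distinct coordinates.

The function $f$ is a sum of terms, each decreasing in $|x_i-x_i^*|$. The best point of the above form therefore starts from the centre of $v_{\ell N}$. It makes the $k$ moves of greatest positive gain, or all such moves if there are fewer.

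This point is the centre of the optimal leaf. Indeed, each expansion of that leaf first cuts the remaining coordinate of greatest gain. If the gain is positive, $x^*$ lies in the better outer piece. Otherwise $x^*$ lies in the central cube. This completes the induction.

The optimal leaf thus reaches depth $H$ within $H$ iterations. Each of them expands at most one leaf of each depth below $H$. □

**Theorem 4 (DIRECT with coupled pairs)** *Let $0<\gamma\le\frac12$, and let $m$ be even with $2\le m\le N/2$. Let $A=2A_0$ in (1), where $A_0$ is block diagonal, with $m/2$ blocks $\left(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right)$ followed by an identity block. There are $N_0,K_0$, depending only on $\gamma$, such that the following holds for $N\ge N_0$, $\delta\in(0,1)$ and $\epsilon\le N^{-K_0\log(2/\delta)}$. With probability at least $1-\delta$, for every $\epsilon_D\ge0$, **DIRECT** has*

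$$n(\epsilon)\ge2^{\gamma\sqrt{mN}/3600}.$$

*Proof* Rescale an optimal cube so that the maximizer is $y=a+u\in\mathcal Y$ and the values are $-q_{A_0}(y-b)$. The gain of an unsplit coordinate $i$ at the centre $b$ is

$$g_i(b)=2\big|(A_0(y-b))_i\big|-1.$$

A path through the cube has $N$ steps. Each step splits the unsplit coordinate of greatest gain at the current centre. The path then *moves* to an outer piece or *stays* in the middle piece. The nodes of **DIRECT**'s tree are the pieces reached by a move or by the $N$th step.

*The event.* Let $i<m$ be odd. Call $i$ a *trap*, with *partner* $i+1$, if

$$\tfrac12-\tfrac\gamma{20}<y_i<\tfrac12,\qquad\tfrac1{10}<y_{i+1}<\tfrac15.$$

Then $a_i=0$, but $i$ has a constant gain greater than $\gamma/10$ as long as its partner is unsplit. The partner has negative gain whether $b_i$ is $0$ or $1$.

The number of traps is binomial with mean $\gamma m/3600$. By the Paley–Zygmund inequality, it exceeds $\gamma m/7200$ with probability bounded below in terms of $\gamma$.

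Put $\theta=\frac\gamma{300}\sqrt{m/N}$ and $\mathcal C=\{i>m:\frac12<|y_i|<\frac{1+\theta}2\}$. The coordinates in $\mathcal C$ have constant gains in $(0,\theta)$, and the optimal path moves on them. The mean of $|\mathcal C|$ lies between $N\theta/6$ and $N\theta/3$. So $N\theta/12\le|\mathcal C|\le N\theta$ with probability tending to one.

Assume both events. The total gain of the traps exceeds $\gamma^2m/72000$. The total gain of $\mathcal C$ is less than $N\theta^2=\gamma^2m/90000$.

*Rival paths.* Let $T$ be the number of steps of the optimal path before it first splits a coordinate of nonpositive gain. These steps split no partner. They split all the traps and, after the last trap, all of $\mathcal C$, because $\theta<\gamma/10$.

For $Z\subseteq\mathcal C$, define a rival path of $T$ steps. It copies the optimal path, except that it moves by $+1$ on every trap and stays on every coordinate of $Z$. These changes affect the gain of no unsplit coordinate other than the partners, whose gains remain negative. So both paths split the same coordinates in the same order.

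After step $t$, the rival's centre beats the optimal path's centre by an amount $\Delta_t$. It equals the total gain of the traps split so far, minus that of the elements of $Z$ split so far. Thus $\Delta_t>0$ from the first trap onwards.

Let $w$ be a non-optimal node of the rival path, reached by a move at step $t$. Let $v(w)$ be the first optimal node reached at a step $t'\ge t$. We claim that $f(w)>f(v(w))$.

If step $t$ is not a trap, the optimal path also moves. Then $t'=t$, and the claim is that $\Delta_t>0$. If step $t$ is a trap of gain $g$, then $\Delta_t\ge g$. The optimal path stays, and keeps its centre until step $t'$. There it either stays again, or moves on a coordinate that ranked below the trap at this same centre. It gains less than $g$ in both cases, which proves the claim.

*Forced expansions.* We show by induction along the rival path that $w$ is expanded in an earlier iteration than $v(w)$. The parent of $w$ may be an optimal node, and is then a proper ancestor of $v(w)$. Otherwise it is a non-optimal node $w'$, expanded before $v(w')$, and $v(w')$ is $v(w)$ or one of its ancestors. In both cases $w$ exists when $v(w)$ is selected. By (P) and the claim, it is no longer a leaf.

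The last nodes of different rival paths have different centres. So at least $2^{|\mathcal C|}\ge2^{\gamma\sqrt{mN}/3600}$ nodes are expanded before the next optimal cube.

*Amplification.* The event used above depends only on the position of each $y_i$ relative to at most four thresholds. Cut $\mathcal Y$ into cubes as in the proof of Theorem 1, with $\kappa=3$, and discard those crossed by a threshold. This loses probability $O(1/N)$. What remains of the event has probability bounded below and depends on $O(\log N)$ ternary digits. The last two paragraphs of the proof of Theorem 1(a) now apply with $j=0$, the forced expansions replacing Lemma 2. □

## 5 Discussion

Table 1 collects the bounds.

**Table 1** Expansions needed on (1) for regret $N^{-K}$, with probability at least $1-\delta$. Here $\kappa$, $\gamma$, $\delta$ and a sufficiently large $K$ are fixed.

| Algorithm | Cost | Condition |
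|---|---|---|
| Any depth-greedy | $\exp(\Omega(F\sqrt N))$ | $F\ge\gamma$ |
| **SOO** | $N^{O(1)}\exp\big(O(\sqrt{N\min\{m,F^2+\log N\}})\big)$ | $h_{max}\ge H$ |
| **DIRECT** | $O(N^2\log^2N)$ | $A$ diagonal, $\epsilon_D=0$ |
| **DIRECT** | $\exp(\Omega(\sqrt{mN}))$ | $A$ as in Theorem 4 |

### 5.1 Worked examples

The following costs hold, in the setting of Table 1, both for **SOO** and for the best depth-greedy algorithm.

*Example 1 (Few coupled variables)* Let $A$ have $2$ on the diagonal, and $1$ in the two off-diagonal positions of each of $m/2\ge1$ disjoint pairs. Then $F^2=m$, and the cost is $\exp(\Theta(\sqrt{mN}))$. For $m=2$ the problem is the sum of a two-dimensional problem and a separable one. Neither is hard alone, yet together they cost $\exp(\Theta(\sqrt N))$.

*Example 2 (Nearly spherical level sets)* Let $A$ be tridiagonal, with $1+2\gamma$ on the diagonal and $\gamma$ beside it. Its condition number is at most $1+4\gamma$, and $F^2=2\gamma^2(N-1)$. The cost is $\exp(\Theta(N))$ for every fixed $\gamma>0$.

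*Example 3 (Dense but weak coupling)* Let $A=I+\frac1N\mathbf 1\mathbf 1^T$. Every pair of variables interacts, but $F^2=1-1/N$. The cost lies between $\exp(\Omega(\sqrt N))$ and $\exp(O(\sqrt{N\log N}))$, far below that of the sparse matrix in Example 2.

### 5.2 Scope of the results

The lower bounds concern the way cells are selected, since $O(N^2)$ evaluations determine a quadratic. They do not cover methods that fit models or add local search, nor the Lipschitzian and multilevel coordinate search algorithms treated in [1]. For **DIRECT**'s own splitting rule, we have treated only the matrices of Theorems 3 and 4.

When $F$ is bounded below but $F^2$ is much smaller than $\min\{m,\log N\}$, our two exponents differ by a factor of at most $O(\sqrt{\log N})$. The constants in the lower bounds are small and have not been optimized. The theorems describe growth with $N$, and do not predict running times at the dimensions of common benchmarks.

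## 6 Conclusions

We have studied the dimension dependence hidden in the finite-time bounds for **MSO** algorithms, on well-conditioned quadratics with a random maximizer. Without coupling, **SOO** with a sufficient depth limit and **DIRECT** with $\epsilon_D=0$ are polynomial in $N$. With coupling, and under the conditions of Corollary 1, the cost on the cyclic tree is $\exp(\Theta(F\sqrt N))$. No rule for dividing the budget among the depths improves the order of this exponent. An improvement must change either the partition or the way cells of equal depth are ranked.
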